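\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\T{\mathrm{T}}
\def\calT{\mathcal{T}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\Var}{Var}

\title{Decentralized direct search on noisy Lipschitz blackboxes:\\
a Gibbs limit and annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the decentralized direct-search method \texttt{DDS-F} of Bergou, Diouane, Kungurtsev and Royer, each agent accepts or rejects a step by looking at its own function only, and averages with its neighbors. The original analysis shows that the agents come to agree, but not on what.

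We study this question for Lipschitz functions, possibly nonsmooth and nonconvex, polled along Gaussian directions. On exact values, the method can cycle forever on a convex problem. Noise changes the answer. Suppose that evaluations carry independent additive errors whose density has bounded variation and does not depend on the point. With one sample per point and stepsizes of order $k^{-\tau}$, $2/5<\tau\le1/2$, every local copy converges in law to the density proportional to $\exp(-\sum_i\beta_if_i)$, provided this function is integrable. The weights $\beta_i$ are explicit and do not depend on the graph, and the noise needs no moments. Under a Poincar\'e inequality, a constant stepsize approximates this law with polynomially many evaluations. Finally, if the unweighted sum grows radially outside a ball, an annealed variant converges in probability to its global minimum. This last result allows arbitrary unknown point-independent noise laws, including no noise at all.
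\end{abstract}

\section{Introduction}
\label{sec:intro}

In decentralized blackbox optimization, $m$ agents on a network minimize a sum $f=\sum_if_i$. Agent $i$ can evaluate $f_i$, has no derivatives, and talks only to its neighbors. Most algorithms for this task insert finite differences into a decentralized gradient scheme~\cite{tang}. Direct search~\cite{kolda} instead compares function values at trial points and keeps a step when it gives enough decrease.

Bergou et al.~\cite{source} brought direct search to networks with two algorithms. The first, \texttt{DDS-L}, approaches stationarity for a penalized problem, without consensus. The second, \texttt{DDS-F}, tests each step on the local function alone. It was the best method overall in their experiments, but they could prove only consensus, and they gave an example in which it misses the minimizer. They also left nonsmooth and stochastic objectives open. There is a basic obstacle to any guarantee for a method driven by local comparisons. The pairs $(|x-1|,\frac12|x+1|)$ and $(\frac12|x-1|,|x+1|)$ give the same answer to every local comparison, yet their sums are minimized at $1$ and at $-1$.

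The theory of stochastic direct search treats noise as an error to be suppressed. It asks for estimates whose accuracy improves as the stepsize shrinks, and concludes with stationarity~\cite{dzahini,palmieri,rinaldi}. Several other lines of work put noise to use, and we borrow from them. Sampling error can act as the temperature of simulated annealing~\cite{ball,branke}, and Metropolis-type chains for a smooth potential have a Langevin limit~\cite{gelfand}. Added noise corrects the bias of sign and median aggregation of heterogeneous gradients~\cite{chenmedian}. The probability of a noisy comparison carries first-order information~\cite{chencomp}. On networks, the annealing and sampling results of~\cite{gurbuzbalaban,swenson} use gradients of smooth functions. The consensus-based method of~\cite{bellavia} uses noisy values with bounded mean-squared error, and its global analysis involves a hitting assumption.

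In this paper, we show that noise removes the obstacle above. Throughout, the $f_i$ are globally Lipschitz, the network is fixed and connected, and poll sets are randomly rotated and scaled so that each direction is Gaussian. The noise is additive, and its law may depend on the agent but not on the point.
\begin{enumerate}[(a)]
\item If the noise densities have bounded variation, \texttt{DDS-F} follows the Langevin diffusion of an explicit weighted sum $V=\sum_i\beta_if_i$, with a nonasymptotic error bound (Theorem~\ref{th:compare}). If $e^{-V}$ is integrable and the stepsizes decay like $k^{-\tau}$ with $2/5<\tau\le1/2$, each local copy converges in law to the Gibbs measure of $V$. If $1/2<\tau\le1$, so that the stepsizes are square summable as required in~\cite{source}, the copies freeze at a random point (Theorem~\ref{th:gibbs}).
\item If the agents have the same noise law, the weights are equal and the number of agents acts as an inverse temperature. For a given average objective, the limiting probability of missing the global minimum by $\varepsilon$ is exponentially small in $m$ (Corollary~\ref{cor:large}). Under a Poincar\'e inequality, for instance when $V$ is convex and coercive, the cost of approximating the Gibbs measure is polynomial (Corollary~\ref{cor:cost}).
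\item If $f$ grows radially outside a ball, an annealed variant with a problem-independent schedule reaches consensus and converges in probability to the global minimum of $f$. The noise laws may be unknown, different, heavy-tailed, discrete or degenerate (Theorem~\ref{th:anneal}).
\item Without noise, random polling is not enough. With small stepsizes, $6n-4$ convex agents in $\R^n$ can imitate any smooth vector field on a ball of $\R^{n-1}$, to any accuracy and with high probability (Theorem~\ref{th:exact}).
\end{enumerate}
To our knowledge, no Gibbs limit was known for a decentralized method that uses only local accept/reject decisions. The main difficulty is nonsmoothness. The agents disagree by about one stepsize, and the gradient of a Lipschitz function can change completely over that distance, so an iteration cannot be treated as an Euler step. We compare blocks of iterations with a blind run that ignores the objective. Removing an irregular drift by a change of measure is a familiar device for Euler schemes~\cite{dareiotis}. Here it is applied to the accept/reject outcomes.

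Section~\ref{sec:background} states the problem and collects facts about diffusions. Section~\ref{sec:algos} describes the algorithms, and Section~\ref{sec:cv} analyzes them. Section~\ref{sec:exact} treats exact values, and Section~\ref{sec:conc} lists what remains open.

\paragraph{Notations}
We write $\|\cdot\|$ for Euclidean and operator norms, $e_j$ for coordinate vectors, and $Z$ for a standard Gaussian vector in $\R^n$ that is independent of everything else. Gradients of Lipschitz functions are defined almost everywhere. For a measure $\mu$, we set $\mu\varphi=\int\varphi\,d\mu$, and we identify a measure with its density. The letter $C$ denotes absolute constants that may change from line to line.

\section{Background on decentralized optimization with noise}
\label{sec:background}

We consider the problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^n}\ f(x):=\sum_{i=1}^mf_i(x),
\end{equation}
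and denote its optimal value by $f^*$ when it is attained. The agents communicate through a mixing matrix $W=[w_{ij}]$ supported on the edges and the diagonal of their network.

\begin{assumption}\label{as:lip}
Every $f_i:\R^n\to\R$ is $1$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:W}
The matrix $W$ is symmetric with nonnegative entries, $W\one=\one$, and $\zeta:=\|W-\frac1m\one\one^\T\|<1$.
\end{assumption}

\subsection{Noisy evaluations}

An evaluation of $f_i$ at $x$ returns $f_i(x)+\xi$. The error $\xi$ is drawn afresh, independently of everything else, from a law that depends only on $i$.

\begin{assumption}\label{as:noise}
The noise of agent $i$ has a density $p_i$ whose total variation, as a function on $\R$, is at most $1$. We denote its distribution function by $F_i$.
\end{assumption}

We use this assumption through the bounds $p_i\le1$ and $\int|p_i(t-a)-p_i(t)|\,dt\le|a|$. The value $1$ in Assumptions~\ref{as:lip} and~\ref{as:noise} is a choice of units for $x$ and $f$. Gaussian, uniform, exponential and Cauchy errors of any positive scale are therefore covered.

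\subsection{Langevin diffusions with a Lipschitz potential}

Let $\calT$ be the set of $C^2$ functions $\varphi$ on $\R^n$ for which $|\varphi|$, $\|\nabla\varphi\|$ and $\|\nabla^2\varphi\|$ are bounded by $1$. The distance $\dist(\mu,\nu)=\sup_{\varphi\in\calT}|\mu\varphi-\nu\varphi|$ metrizes weak convergence of probability measures. The heat semigroup $G_s\psi(x)=\E\psi(x+\sqrt{2s}Z)$ satisfies
\begin{equation}\label{eq:heat}
\|\nabla G_s\psi\|\le s^{-1/2}\sup|\psi|,\qquad\|\nabla^2G_s\psi\|\le s^{-1}\sup|\psi|.
\end{equation}
If $\psi$ is $1$-Lipschitz and $|\psi|\le1$, then $|G_s\psi-\psi|\le\sqrt{2ns}$, and $\sqrt s\,G_s\psi\in\calT$ for $s\le1$. For such $\psi$, the choice $s=\min\{1,\dist(\mu,\nu)\}$ gives
\begin{equation}\label{eq:BL}
|\mu\psi-\nu\psi|\le4\sqrt{n\dist(\mu,\nu)}.
\end{equation}

Let $V$ be $\Lambda$-Lipschitz with $\Lambda\ge1$, and let $B$ be a Brownian motion. By Girsanov's theorem~\cite[Section 5.3]{karatzas}, the equation
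\begin{equation}\label{eq:sde}
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t
\end{equation}
has a unique weak solution. On $[0,H]$, its law has a density with respect to that of $X_0+\sqrt2B$. This density is positive and has second moment at most $e^{\Lambda^2H/2}$. We write $P_t$ for the semigroup of~\eqref{eq:sde}. When $e^{-V}$ is integrable, $\pi\propto e^{-V}$ is the \emph{Gibbs measure}. It satisfies a Poincar\'e inequality with constant $C_P$ if $\Var_\pi u\le C_P\int\|\nabla u\|^2d\pi$ for all bounded Lipschitz $u$.

\begin{lemma}\label{lem:semigroup}
Let $\varphi\in\calT$.
\begin{enumerate}[(i)]
\item For every $t\ge0$, the function $u=P_t\varphi$ is $C^1$ with $\|\nabla u\|\le8\Lambda$. For all $\alpha\in(0,1/e]$,
\[
\|\nabla u(x)-\nabla u(y)\|\le32\Lambda^2\left(\log(1/\alpha)\|x-y\|+\sqrt\alpha\right).
\]
\item If $e^{-V}$ is integrable, then $\pi$ is invariant, and $P_t\varphi(x)\to\pi\varphi$ for every $x$ as $t\to\infty$.
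\item If in addition $\pi$ has Poincar\'e constant $C_P$, then
\[
|P_t\varphi(x)-\pi\varphi|\le8\Lambda\sqrt n\left(e^{-2t/C_P}/\pi(x)\right)^{1/(n+2)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
First replace $V$ by the smooth function $G_\epsilon V$. Then $u_t=P_t\varphi$ solves $\partial_tu=\Delta u-\nabla V^\T\nabla u$, and $A=\sup_{t\le T,\,x}\|\nabla u_t(x)\|$ is finite for every $T$. With $s=\min\{t,1/(16\Lambda^2)\}$, Duhamel's formula reads
\[
u_t=G_su_{t-s}-\int_0^sG_a(\nabla V^\T\nabla u_{t-a})\,da.
\]
The first term has gradient at most $4\Lambda$ and Hessian at most $16\Lambda^2$. This follows from $\varphi\in\calT$ if $s=t$, and from~\eqref{eq:heat} otherwise. The integral has gradient at most $2\sqrt s\Lambda A\le A/2$. Hence $A\le8\Lambda$. The gradients of the integral at $x$ and $y$ differ by at most
\[
8\Lambda^2\int_0^1\min\left\{\frac2{\sqrt a},\frac{\|x-y\|}a\right\}da\le8\Lambda^2\left(4\sqrt\alpha+\log(1/\alpha)\|x-y\|\right).
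\]
This proves (i) for smooth potentials. For those potentials, it is classical that $\pi$ is invariant and that a Poincar\'e inequality gives $\Var_\pi P_t\varphi\le e^{-2t/C_P}$~\cite{bgl}.

Now let $\epsilon\to0$. The potentials converge uniformly, so the Gibbs measures converge in total variation and their best Poincar\'e constants converge. The gradients converge boundedly almost everywhere, so the Girsanov densities converge in $L^1$ and $P_t\varphi$ converges pointwise. Invariance and the variance bound pass to the limit, and so does (i), by the Arzel\`a--Ascoli theorem.

For $t>0$, all the measures $P_t(x,\cdot)$ are equivalent to Lebesgue measure. By Doob's theorem~\cite[Theorem 4.2.1]{daprato}, mutually equivalent transition probabilities converge setwise to the invariant probability measure when there is one. This gives (ii).

For (iii), let $\delta=|P_t\varphi(x)-\pi\varphi|\le2$. On the cube with center $x$ and side $\delta/(8\Lambda\sqrt n)$, we have $|P_t\varphi-\pi\varphi|\ge\delta/2$ and $\pi\ge\pi(x)/2$. Thus $\frac18\delta^2\pi(x)(\delta/(8\Lambda\sqrt n))^n\le e^{-2t/C_P}$, which implies the claim.
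\end{proof}

\section{Decentralized direct-search frameworks}
\label{sec:algos}

\subsection{Algorithm based on noisy local decrease}

Fix unit vectors $b_1,\dots,b_r$, with $1\le r\le2n$, whose pairwise inner products are nonpositive. Examples are the positive spanning set $[I\ {-I}]$ used in~\cite{source}, a regular simplex, and two opposite vectors as in~\cite{gratton}. A \emph{Gaussian poll} consists of the directions $d_j=\chi Qb_j$, where $Q$ is uniform on the orthogonal group and $\chi$ is independent of $Q$ and distributed as $\|Z\|$. Each $d_j$ is a standard Gaussian vector.

\begin{algorithm}[ht]
\caption{\texttt{DDS-F} with Gaussian polls and relaxation}
\label{alg:dds}
\begin{algorithmic}
\STATE \textbf{Inputs:} points $x_i^{(0)}$, stepsizes $\alpha_k$, forcing function $\rho$, mixing matrix $W$, factors $\theta_i\in(0,1]$.
\FOR{$k=0,1,2,\dots$ and each agent $i$}
\STATE Draw a new Gaussian poll $d_1,\dots,d_r$. Evaluate $f_i$ once at $x_i^{(k)}$, obtaining $y_0$.
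\STATE For $j=1,\dots,r$, evaluate $f_i$ once at $x_i^{(k)}+\alpha_kd_j$, obtaining $y_j$. Stop at the first $j$ for which $y_j\le y_0-\rho(\alpha_k)$.
\STATE Set $s_i^{(k)}=d_j$ if there is such a $j$, and $s_i^{(k)}=0$ otherwise.
\STATE Set $x_i^{(k+1)}=\sum_{l}w_{il}x_l^{(k)}+\theta_i\alpha_ks_i^{(k)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $\theta_i=1$, Algorithm~\ref{alg:dds} is \texttt{DDS-F} for a particular choice of poll sets. Unlike those analyzed in~\cite{source}, its directions are not normalized. The limit is described by the constants
\begin{equation}\label{eq:lambda}
\lambda_i=\int_\R p_i^2\Bigg[\sum_{j=1}^r(1-F_i)^{j-1}-\sum_{l<j}b_l^\T b_j\,F_i(1-F_i)^{j-2}\Bigg]\ \ge\ \int_\R p_i^2>0
\end{equation}
and
\begin{equation}\label{eq:V}
q=\frac r{r+1},\qquad c=\frac q{2m^2}\sum_{i=1}^m\theta_i^2,\qquad\beta_i=\frac{\theta_i\lambda_i}{mc},\qquad V=\sum_{i=1}^m\beta_if_i.
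\end{equation}
For \texttt{DDS-F} itself, $\beta_i=2\lambda_i/q$. For example, two opposite directions give $\beta_i=6\int p_i^2$. Iteration $k$ will correspond to the time $t_k=c\sum_{l<k}\alpha_l^2$ of the diffusion~\eqref{eq:sde}.

\subsection{Algorithm based on annealing}

Two things separate the Gibbs measure of $V$ from a solution of~\eqref{eq:pb}: the weights may differ, and they are finite. Algorithm~\ref{alg:anneal} equalizes them by drowning the unknown noise in artificial noise. It makes them grow by shortening the accepted steps.

\begin{algorithm}[ht]
\caption{Annealed \texttt{DDS-F}}
\label{alg:anneal}
\begin{algorithmic}
\STATE Let $K_1=0$ and $K_j=2^{2^j}$ for $j\ge2$.
\FOR{each stage $j=1,2,\dots$}
\STATE Perform the iterations $K_j\le k<K_{j+1}$ of Algorithm~\ref{alg:dds} with $\theta_1=\dots=\theta_m=j^{-2}$, adding an independent $N(0,j^2)$ variable to every observed value.
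\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence results}
\label{sec:cv}

\subsection{Generic assumptions and estimates}

Let $z_k=\frac1m\sum_ix_i^{(k)}$ be the average iterate, and let $D_k=(\sum_i\|x_i^{(k)}-z_k\|^2)^{1/2}$ measure disagreement. We write $\E_k$ for expectation given everything before iteration $k$.

\begin{assumption}\label{as:alpha}
We have $\alpha_k=\alpha_0(1+k)^{-\tau}$ with $\alpha_0>0$ and $\tau\in[0,1]$, and $0\le\rho(\alpha_k)\le\alpha_k$. The initial points may be random. They are integrable, independent of the polls and the noise, and satisfy $\E D_0\le\alpha_0$.
\end{assumption}

Set $M=\max\{2,n,m,(1-\zeta)^{-1},\max_i\theta_i^{-1}\}$. We write $a\lesssim b$ if $a\le M^Cb$ for an absolute constant $C$. In particular $1/c\lesssim1$, and $V$ is $\Lambda$-Lipschitz with $\Lambda=1+\sum_i\beta_i\lesssim1$. The first lemma adapts the consensus argument of~\cite{source}.

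\begin{lemma}\label{lem:cons}
Let Assumptions~\ref{as:W} and~\ref{as:alpha} hold. Whichever steps are accepted, and even if the factors $\theta_i\le1$ vary with $k$, we have $\E D_k\le C\sqrt{mn}\,(1-\zeta)^{-2}\alpha_k$. If $\tau>0$, then $D_k\to0$ almost surely, and $\sup_kD_k\to0$ in probability as $\alpha_0\to0$.
\end{lemma}

\begin{proof}
Let $S_k$ be the norm of the vector formed by the $m$ radii $\chi$ of iteration $k$, so that $\E S_k\le\sqrt{mn}$. We have $D_{k+1}\le\zeta D_k+\alpha_kS_k$, and therefore
\[
D_k\le\zeta^kD_0+\sum_{l<k}\zeta^{k-1-l}\alpha_lS_l.
\]
The first claim follows from $\alpha_l\le(1+k-l)\alpha_k$. The other two hold because the $S_k$ are identically distributed with Gaussian tails, so that $(1+k)^{-\tau}S_k\to0$ almost surely.
\end{proof}

The \emph{outcome} $J\in\{0,\dots,r\}$ of a poll is the index of the accepted direction, with $J=0$ for a failure. The initial points, the polls and the outcomes determine the iterates. In the \emph{blind run}, the outcomes are drawn as if all the $f_i$ and $\rho$ were zero. We denote its expectation by $\E^0$. We also set
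\[
g_i(x,t)=\E\nabla f_i(x+\sqrt{2t}Z),\qquad t>0.
\]

\begin{lemma}\label{lem:poll}
Let Assumptions~\ref{as:lip}, \ref{as:noise} and~\ref{as:alpha} hold.
\begin{enumerate}[(i)]
\item We have $\big\|\E_ks_i^{(k)}+\alpha_k\lambda_i\,g_i(x_i^{(k)},\alpha_k^2/2)\big\|\le(2n)^C\alpha_k^2$.
\item In the blind run, the steps $s_i^{(k)}$ are independent and distributed as $I_i^{(k)}Z$, where $I_i^{(k)}$ is a Bernoulli variable with mean $q$.
\item Given the past at iteration $k$, the polls and outcomes of iterations $k,\dots,l-1$ have a density $L$ with respect to their blind law, and $\E^0L^2\le\exp(M^C\sum_{k\le a<l}\alpha_a^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one poll, and drop the indices $i$ and $k$ except on $f_i$. Let $\Delta_j=f_i(x+\alpha d_j)-f_i(x)+\rho(\alpha)$, so that $|\Delta_j|\le\alpha(\chi+1)$. Given the directions, the outcome $j\ge1$ has probability
\[
A_j(\Delta)=\int p(t)\,F(t-\Delta_j)\prod_{l<j}\big(1-F(t-\Delta_l)\big)\,dt,
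\]
and $A_0=1-\sum_{j\ge1}A_j$. Substituting $F(t)$ as the variable gives $A_j(0)=\frac1{j(j+1)}$ for $j\ge1$, and hence $A_0(0)=\frac1{r+1}$. In the blind run, $J$ is independent of the directions. This proves (ii).

Each nonzero partial derivative of $A_j$, $j\ge1$, has the form $\pm\int p(t)p(t-\Delta_l)\Pi(t,\Delta)\,dt$, where $\Pi$ is a product of factors $F$ and $1-F$. By Assumption~\ref{as:noise}, it is bounded by $1$ and is $1$-Lipschitz in each coordinate of $\Delta$. At the origin,
\[
\partial_jA_j(0)=-\int p^2(1-F)^{j-1},\qquad\partial_lA_j(0)=\int p^2F(1-F)^{j-2}\quad(l<j).
\]
Since $\E d_j=0$, Taylor's formula shows that $\E s=\sum_j\E[A_j(\Delta)d_j]$ is within $(2n)^C\alpha^2$ of $\sum_{l\le j}\partial_lA_j(0)\,\E[\Delta_ld_j]$. Orthogonal invariance gives $\E[d_j\mid d_l]=(b_l^\T b_j)d_l$. Gaussian integration by parts gives $\E[\Delta_ld_l]=\alpha\,\E\nabla f_i(x+\alpha Z)$. Comparing with~\eqref{eq:lambda} proves (i).

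The density $L$ is the product of the ratios $A_J(\Delta)/A_J(0)$ over all polls. Given the past, the ratios of one iteration are independent under the blind law. Each has second moment
\[
1+\E\sum_{j=0}^r\frac{(A_j(\Delta)-A_j(0))^2}{A_j(0)}\le1+(2n)^C\alpha^2.
\]
Successive conditioning gives (iii).
\end{proof}

\subsection{Convergence analysis of Algorithm~\ref{alg:dds} (\texttt{DDS-F})}

From now on, $P_t$ and $\pi$ refer to the potential~\eqref{eq:V}. The central estimate concerns a block of iterations that lasts a diffusion time of order $\alpha$. Such a block is short enough to be close to the blind run. It is also long enough for the agents to spread over a distance $\sqrt\alpha$, much larger than their disagreement.

\begin{proposition}\label{prop:block}
Let Assumptions~\ref{as:lip}--\ref{as:noise} and~\ref{as:alpha} hold. There is an absolute constant $C_0\ge3$ with the following property. Suppose that $k<l$, $\alpha:=\alpha_k\le M^{-C_0}$ and $H:=t_l-t_k\le2\alpha$. If $u=P_t\varphi$ for some $\varphi\in\calT$ and $t\ge0$, then
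\[
|\E_ku(z_l)-P_Hu(z_k)|\lesssim\alpha^{3/2}\log(1/\alpha)+\sqrt\alpha\,D_k.
\]
\end{proposition}

\begin{proof}
Condition on the past, and write $z=z_k$, $D=D_k$ and $\ell=\log(1/\alpha)$. Renumber the iterations of the block as $0,\dots,N-1$, so that $t_0=0$ and $t_N=H$. Let $X$ solve~\eqref{eq:sde} from $z$, and let $Y_t=z+\sqrt2B_t$.

For $C_0$ large enough, the density of Lemma~\ref{lem:poll}(iii) and the Girsanov density both have variance $\lesssim\alpha$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:change}
\|\E\psi-\E^0\psi\|\lesssim\sqrt{\alpha\,\E^0\|\psi\|^2},\qquad
\|\E\psi(X)-\E\psi(Y)\|\lesssim\sqrt{\alpha\,\E\|\psi(Y)\|^2},
\end{equation}
where $\psi$ is any function of the block, or of the path on $[0,H]$, respectively. Write
\[
u(x)=u(z)+\nabla u(z)^\T(x-z)+R(x).
\]
By Lemma~\ref{lem:semigroup}(i), $\|\nabla u(z)\|\lesssim1$ and $\|\nabla R(x)\|\lesssim\ell\|x-z\|+\sqrt\alpha$. We treat the remainder and the linear term in turn.

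\emph{The remainder.} In the blind run, given the Bernoulli variables, $z_k-z$ is a centered Gaussian vector with covariance $2T_kI$, where
\[
T_k=\frac1{2m^2}\sum_{l<k}\sum_{j=1}^m\alpha_l^2\theta_j^2I_j^{(l)}.
\]
The summands are independent and lie in $[0,\alpha^2]$. Hence
\begin{equation}\label{eq:clock}
\E^0T_k=t_k,\qquad\Var T_k\le\alpha^2t_k,\qquad T_k\le t_k/q\le4\alpha.
\end{equation}
It follows that $R(z_N)$ in the blind run and $R(Y_H)$ both have $L^2$ norm $\lesssim\ell\alpha$. By~\eqref{eq:change}, replacing $\E R(z_N)$ by $\E^0R(z_N)$, and $\E R(X_H)$ by $\E R(Y_H)$, costs $\lesssim\ell\alpha^{3/2}$.

Realize these two points as $z+\sqrt{2T_N}Z$ and $z+\sqrt{2H}Z$. On the segment between them, $\|\nabla R\|\lesssim\ell\sqrt\alpha(1+\|Z\|)$. Moreover $\E^0|\sqrt{T_N}-\sqrt H|\le\alpha$ by~\eqref{eq:clock}. Altogether,
\begin{equation}\label{eq:rem}
|\E R(z_N)-\E R(X_H)|\lesssim\ell\alpha^{3/2}.
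\end{equation}

\emph{The linear term.} We have $z_{k+1}-z_k=\frac{\alpha_k}m\sum_i\theta_is_i^{(k)}$ and $\sum_{k<N}\alpha_k^3\lesssim\alpha^2$. Apply Lemma~\ref{lem:poll}(i), and then apply~\eqref{eq:change} to the functions $g_i$, which are bounded by $1$. Up to an error $\lesssim\alpha^{3/2}$, the mean $\E z_N-z$ equals
\begin{equation}\label{eq:drift1}
-\sum_i\beta_i\sum_{k<N}(t_{k+1}-t_k)\,\E^0g_i(x_i^{(k)},\alpha_k^2/2).
\end{equation}
Similarly, up to an error $\lesssim\alpha^{3/2}$, the mean $\E X_H-z=-\int_0^H\E\nabla V(X_t)\,dt$ equals
\begin{equation}\label{eq:drift2}
-\sum_i\beta_i\int_0^Hg_i(z,t)\,dt.
\end{equation}

In the blind run, given the Bernoulli variables, $x_i^{(k)}+\alpha_kZ$ is Gaussian. Its mean $z'$ satisfies $\|z'-z\|\le D$, and its covariance is $2T'I$, where
\[
2T'=\alpha_k^2+\sum_{l<k}\sum_{j=1}^m\alpha_l^2\theta_j^2\,[W^{k-1-l}]_{ij}^2\,I_j^{(l)}.
\]
The expectation in~\eqref{eq:drift1} is thus $\E^0g_i(z',T')$. Since $|[W^a]_{ij}-1/m|\le\zeta^a$, we have $|T'-T_k|\lesssim\alpha^2$. With~\eqref{eq:clock}, this yields $\E^0|T'-t|\lesssim\alpha^2+\alpha\sqrt t$ for $t\in(t_k,t_{k+1}]$.

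Because $\|\nabla f_i\|\le1$, the difference $\|g_i(z',T')-g_i(z,t)\|$ is at most the $L^1$ distance between two Gaussian densities. That distance is $\lesssim\|z'-z\|/\sqrt t+|T'-t|/t$. This follows from Pinsker's inequality when $|T'-t|\le t/2$, and is trivial otherwise. Consequently,
\[
\E^0\|g_i(z',T')-g_i(z,t)\|\lesssim\min\left\{1,\frac{D+\alpha}{\sqrt t}+\frac{\alpha^2}t\right\}\lesssim\frac{D+\alpha}{\sqrt t}.
\]
Integrating over $[0,H]$ shows that~\eqref{eq:drift1} and~\eqref{eq:drift2} differ by $\lesssim(D+\alpha)\sqrt\alpha$. Together with~\eqref{eq:rem}, this completes the proof.
\end{proof}

\begin{theorem}\label{th:compare}
Let Assumptions~\ref{as:lip}--\ref{as:noise} and~\ref{as:alpha} hold, and let $k\le K$ with $\alpha_k\le M^{-C_0}$. For every $\varphi\in\calT$, Algorithm~\ref{alg:dds} satisfies
\begin{equation}\label{eq:compare}
\big|\E\varphi(z_K)-\E P_{t_K-t_k}\varphi(z_k)\big|\le M^C\left(\alpha_k^{3/2}\log\frac1{\alpha_k}+\sum_{l=k}^{K-1}\alpha_l^{5/2}\log\frac1{\alpha_l}\right).
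\end{equation}
This remains true if other noise laws and factors $\theta_i$ were used before iteration $k$.
\end{theorem}

\begin{proof}
Define $k=k_0<k_1<\dots$ by letting $k_{b+1}$ be the first index with $t_{k_{b+1}}-t_{k_b}\ge\alpha_{k_b}$, or $K$ if that comes earlier. Block $b$ lasts a time at most $2\alpha_{k_b}$. Apply Proposition~\ref{prop:block} to it with $u=P_{t_K-t_{k_{b+1}}}\varphi$, take expectations, and use Lemma~\ref{lem:cons}. The differences telescope. The left side of~\eqref{eq:compare} is therefore $\lesssim\sum_b\alpha_{k_b}h(\alpha_{k_b})$, where $h(\alpha)=\sqrt\alpha\log(1/\alpha)$.

The function $h$ increases on $(0,e^{-2}]$. For $b\ge1$, block $b-1$ is complete, so $\alpha_{k_b}\le\alpha_{k_{b-1}}\le\sum_{k_{b-1}\le l<k_b}\alpha_l^2$. Hence $\alpha_{k_b}h(\alpha_{k_b})\le\sum_{k_{b-1}\le l<k_b}\alpha_l^2h(\alpha_l)$, and~\eqref{eq:compare} follows. The iterations before $k$ entered only through Lemma~\ref{lem:cons}.
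\end{proof}

The error in~\eqref{eq:compare} can be summable while the diffusion time diverges. This gives the main result.

\begin{theorem}\label{th:gibbs}
Let Assumptions~\ref{as:lip}--\ref{as:noise} and~\ref{as:alpha} hold with $\tau>0$. Then Algorithm~\ref{alg:dds} satisfies $D_k\to0$ almost surely. Moreover:
\begin{enumerate}[(i)]
\item If $2/5<\tau\le1/2$ and $e^{-V}$ is integrable, then every $x_i^{(k)}$ converges in law to
\[
\pi(x)\ \propto\ \exp\Big(-\sum_{j=1}^m\beta_jf_j(x)\Big).
\]
\item If $\tau>1/2$, then all the copies converge almost surely to a common random point that has a density. If the minimizers of $f$ form a Lebesgue null set, this point is almost surely not one of them.
\end{enumerate}
\end{theorem}

\begin{proof}
Consensus is part of Lemma~\ref{lem:cons}, so it suffices to study $z_k$.

For (i), fix $\varphi\in\calT$ and a large $k$. Since $\tau\le1/2$, we have $t_K\to\infty$. By Lemma~\ref{lem:semigroup}(ii) and dominated convergence, $\E P_{t_K-t_k}\varphi(z_k)\to\pi\varphi$. Thus $\limsup_K|\E\varphi(z_K)-\pi\varphi|$ is at most the right side of~\eqref{eq:compare} with $K=\infty$. Since $5\tau/2>1$, that quantity tends to zero as $k\to\infty$.

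For (ii), condition on the initial points. By Lemma~\ref{lem:poll}(iii), the densities $L$ form an $L^2$-bounded martingale under the blind law. The law of the entire run is therefore absolutely continuous with respect to that of the blind run. In the blind run, $z_k$ converges almost surely. Its limit is distributed as $z_0+\sqrt{2T_\infty}Z$ with $0<T_\infty<\infty$ almost surely, and so has a density. Both properties transfer to the true run.
\end{proof}

The matrix $W$ does not appear in $\pi$. With $\theta_i=1$, multiplying the noise of an agent by a constant divides its weight by that constant. Factors $\theta_i\propto1/\lambda_i$ restore equal weights. When the noise laws coincide, no correction is needed.

\begin{corollary}\label{cor:large}
Let Assumptions~\ref{as:lip}--\ref{as:noise} and~\ref{as:alpha} hold with $2/5<\tau\le1/2$. Suppose that the agents share one noise law and one factor $\theta$, so that $\lambda_i=\lambda$ and $\beta_i=\beta:=2\lambda/(q\theta)$. Suppose that $f$ attains its minimum, and let $\bar f=(f-f^*)/m$. If $I_b=\int e^{-b\bar f}$ is finite for some $b\in(0,\beta m]$, then for every $i$ and $\varepsilon>0$,
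\[
\limsup_{k\to\infty}\PP\big(\bar f(x_i^{(k)})\ge\varepsilon\big)\le I_b\,(\beta m/2)^n\,e^{-(\beta m-b)\varepsilon}.
\]
\end{corollary}

\begin{proof}
Here $\pi\propto e^{-\beta m\bar f}$. By Theorem~\ref{th:gibbs}(i), the left side is at most the $\pi$-measure of the closed set $\{\bar f\ge\varepsilon\}$. On that set, $e^{-\beta m\bar f}\le e^{-(\beta m-b)\varepsilon}e^{-b\bar f}$. If $x^*$ is a minimizer, then $\bar f(x)\le\|x-x^*\|_1$, so $\int e^{-\beta m\bar f}\ge(2/(\beta m))^n$.
\end{proof}

A large network running \texttt{DDS-F} thus ends up near a global minimizer. For nonconvex $f$, the time this takes may be exponential in $m$. The next result bounds it in terms of the Poincar\'e constant.

\begin{corollary}\label{cor:cost}
Let Assumptions~\ref{as:lip}--\ref{as:noise} and~\ref{as:alpha} hold with $\tau=0$ and a common deterministic starting point $z_0$. Suppose that $\pi$ exists and has Poincar\'e constant $C_P$, and that $R^2=\int\|x-z_0\|^2d\pi$ is finite. For every $\varepsilon\in(0,1/2]$, there are a stepsize $\alpha_0$ and an index
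\[
K\le\big((M+C_P+R)\log(2/\varepsilon)\big)^C\,\varepsilon^{-4}
\]
such that $\dist(\law(x_i^{(K)}),\pi)\le\varepsilon$ for every $i$. Each agent uses at most $(r+1)K$ evaluations.

If $f$ is convex and coercive and all the $\beta_i$ equal $\beta$, one can take $C_P=CR^2$. In that case,
\[
\E\min\Big\{1,\frac{f(x_i^{(K)})-f^*}m\Big\}\le\frac n{\beta m}+4\sqrt{n\varepsilon}.
\]
\end{corollary}

\begin{proof}
Let $S=(M+C_P+R)\log(2/\varepsilon)$. The ball of radius $2R$ around $z_0$ has $\pi$-measure at least $3/4$, so $\pi(z_0)\ge\frac34e^{-2\Lambda R}(4R)^{-n}$. By Lemma~\ref{lem:semigroup}(iii), there is a time $t^*\in[1,S^C]$ such that $|P_t\varphi(z_0)-\pi\varphi|\le\varepsilon/2$ for all $t\ge t^*$ and $\varphi\in\calT$.

Take $K=\lceil t^*/(c\alpha_0^2)\rceil$. Theorem~\ref{th:compare} and Lemma~\ref{lem:cons} give
\[
|\E\varphi(x_i^{(K)})-P_{t_K}\varphi(z_0)|\lesssim t^*\sqrt{\alpha_0}\log(1/\alpha_0).
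\]
This error is at most $\varepsilon/2$ when $\alpha_0=\varepsilon^2S^{-C'}$ for a large absolute constant $C'$. The bound on $K$ follows.

The Poincar\'e constant of a log-concave measure is at most an absolute constant times its second moment about any point~\cite{bobkov}. Convexity and integration by parts give $\int(V-V(x^*))\,d\pi\le\int\nabla V^\T(x-x^*)\,d\pi=n$. The last claim now follows from~\eqref{eq:BL}.
\end{proof}

Numerical noise is often reproducible: a simulation returns the same wrong value when it is rerun at the same point. A single agent that stays put after a failure would then compare against the same error again. On a network, averaging prevents this.

\begin{proposition}\label{prop:frozen}
Let Assumption~\ref{as:W} hold. Suppose that no row of $W$ equals $\frac1m\one^\T$, and that the initial points have a joint density and are independent of the polls. Then, almost surely, no agent evaluates the same point twice. In particular, Theorem~\ref{th:gibbs} also holds if the error at each point is drawn once and reused afterwards.
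\end{proposition}

\begin{proof}
The points of a single iteration are distinct. Now fix the polls and one of the countably many finite sequences of outcomes. Each point evaluated by agent $i$ at iteration $k$ is then $\sum_j[W^k]_{ij}x_j^{(0)}$ plus a fixed vector. If $W^ke_i=W^le_i$ with $k\ne l$, then $e_i$ lies in the sum of the eigenspaces of $W$ for $0$ and $1$. This would give $We_i=\frac1m\one$, which is excluded. A coincidence between two iterations thus confines the initial points to a proper affine subspace.
\end{proof}

\subsection{Convergence analysis of Algorithm~\ref{alg:anneal} (annealed \texttt{DDS-F})}

We now drop Assumption~\ref{as:noise} and return to the unweighted problem~\eqref{eq:pb}.

\begin{theorem}\label{th:anneal}
Let Assumptions~\ref{as:lip}, \ref{as:W} and~\ref{as:alpha} hold with $2/5<\tau<1/2$. Let the additive noise of each agent have an arbitrary law that does not depend on the point. Suppose that, for some $\gamma>0$ and $R_0\ge1$,
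\begin{equation}\label{eq:radial}
\nabla f(x)^\T x\ge\gamma\|x\|\qquad\text{for almost every $x$ with }\|x\|\ge R_0.
\end{equation}
Then Algorithm~\ref{alg:anneal} satisfies $D_k\to0$ almost surely, and $f(x_i^{(k)})\to f^*$ in probability for every $i$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cons}, it suffices to show that $f(z_k)\to f^*$ in probability. We may assume that $f_i(0)=0$. Asymptotic notation refers to the stage $j\to\infty$, with constants that depend on the instance.

In stage $j$, the total noise is a convolution with $N(0,j^2)$, so it satisfies Assumption~\ref{as:noise}. Let $V_j$, $\pi_j$ and $P^j_t$ be the corresponding objects. We have $M=O(j^2)$. For large $j$, Theorem~\ref{th:compare} therefore applies from iteration $K_j$ to any $K\le K_{j+1}$, with error $K_j^{-\Omega(1)}$.

\emph{Step 1: the Gibbs measures.} Divided by $j$, the total noise has a uniformly bounded density that converges in $L^1$ to the standard Gaussian density. By~\eqref{eq:lambda}, $j\lambda_i$ converges to a positive limit that does not depend on $i$. Since $\beta_i=2j^2\lambda_i/q$, there is $\beta_*>0$ such that $\beta_i=j\beta_*+o(j)$ for all $i$. Thus $V_j-j\beta_*f$ is $o(j)$-Lipschitz.

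Condition~\eqref{eq:radial} gives $f(x)\ge\gamma\|x\|-O(1)$. Hence $f^*$ is attained, $\pi_j$ exists for large $j$, and $\int e^{-V_j}=e^{-j\beta_*f^*+o(j)}$. Uniformly in $x$,
\begin{equation}\label{eq:laplace}
\pi_j(x)=\exp\big(-j\beta_*(f(x)-f^*)+o(j)(1+\|x\|)\big).
\end{equation}

\emph{Step 2: their Poincar\'e constants.} We use the Lyapunov argument of~\cite{bbcg}. Let $U=\exp\sqrt{1+\|x\|^2}$ and $\psi=(\nabla V_j^\T\nabla U-\Delta U)/U$, and let $\mathcal B$ be the centered ball of radius $R_0$. We have $\Delta U\le(n+1)U$. By~\eqref{eq:radial}, for large $j$ we have $\psi\ge1$ outside $\mathcal B$, and $\psi\ge-O(j)$ inside it. For bounded Lipschitz $u$, integration by parts gives
\[
\int u^2\psi\,d\pi_j=\int\nabla(u^2/U)^\T\nabla U\,d\pi_j\le\int\|\nabla u\|^2d\pi_j.
\]
Therefore $\int u^2d\pi_j\le\int\|\nabla u\|^2d\pi_j+O(j)\int_{\mathcal B}u^2d\pi_j$. Subtract from $u$ its Lebesgue average over $\mathcal B$. Since $\pi_j$ varies by a factor $e^{O(j)}$ on $\mathcal B$, the Poincar\'e inequality of the ball shows that $\pi_j$ has Poincar\'e constant $e^{O(j)}$.

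\emph{Step 3: the end of a stage.} Let $a_j=K_j^{1-2\tau}$, and note that $e^{O(j)}=a_j^{o(1)}$. By Lemma~\ref{lem:poll}(i), the conditional mean of $z_{k+1}-z_k$ is $O(\alpha_k^2)$ in every stage. Its second moment is also $O(\alpha_k^2)$. Hence $\E\|z_{K_j}\|=O(a_j)$, and $\|z_{K_j}\|\le a_j^{3/2}$ except with probability $O(a_j^{-1/2})$.

On that event, \eqref{eq:laplace} gives $\pi_j(z_{K_j})\ge\exp(-O(ja_j^{3/2}))$. Since $K_{j+1}=K_j^2$, stage $j$ lasts a diffusion time $a_j^{2-o(1)}$. Lemma~\ref{lem:semigroup}(iii), Step 2 and Theorem~\ref{th:compare} now give
\begin{equation}\label{eq:stage}
\dist(\law(z_{K_{j+1}}),\pi_j)\le K_j^{-\Omega(1)}.
\end{equation}

\emph{Step 4: inside the next stage.} Fix $\varepsilon>0$, and let $\mathcal S=\{f\le f^*+\varepsilon/2\}$. By~\eqref{eq:laplace}, we have $\pi_j(\R^n\setminus\mathcal S)\le e^{-\Omega(j)}$, and $\pi_j\le e^{o(j)}\pi_{j+1}$ on the compact set $\mathcal S$. Choose a nonnegative $\varphi\in\calT$ that vanishes on $\mathcal S$ and equals a positive constant on $\{f\ge f^*+\varepsilon\}$.

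Let $k$ belong to stage $j+1$, and let $t$ be the diffusion time elapsed in that stage. The function $u=P_t^{j+1}\varphi$ takes values in $[0,1]$ and is $O(j)$-Lipschitz. By Theorem~\ref{th:compare}, \eqref{eq:stage} and~\eqref{eq:BL},
\[
\E\varphi(z_k)=\E u(z_{K_{j+1}})+o(1)=\pi_ju+o(1),
\]
uniformly in $k$. Invariance of $\pi_{j+1}$ gives $\pi_{j+1}u=\pi_{j+1}\varphi\le e^{-\Omega(j)}$. Hence
\[
\pi_ju\le e^{-\Omega(j)}+e^{o(j)}\pi_{j+1}u\to0.
\]
It follows that $\PP(f(z_k)\ge f^*+\varepsilon)\to0$.
\end{proof}

\section{Behavior on exact function values}
\label{sec:exact}

The example in~\cite{source} relies on an unfavorable choice among successful directions, so one might hope that random polls alone repair \texttt{DDS-F}. They do not. On exact values, the average iterate follows a sum of \emph{normalized} gradients, which need not be a gradient field. Such sums also appear in voting theory~\cite{chung}. The next result is similar in spirit to Debreu's theorem that aggregate excess demand is essentially arbitrary~\cite{debreu}.

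\begin{theorem}\label{th:exact}
Let $n\ge2$. Let $v$ be a smooth vector field on $\R^{n-1}$ with $v(y)=-y$ for $\|y\|\ge1$, and let $\Phi_t$ be its flow. For all $T,\delta>0$, there are $m=6n-4$ convex, coercive, $1$-Lipschitz functions on $\R^n$ and a number $\omega>0$ with the following property.

Run Algorithm~\ref{alg:dds} on exact values, under Assumptions~\ref{as:W} and~\ref{as:alpha}, with $\theta_i=1$, $\tau>0$, $\rho(\alpha)=o(\alpha)$ and a common starting point in the unit ball. Let $\bar y_k$ consist of the first $n-1$ coordinates of $z_k$, and let $\sigma_k=\omega\sum_{l<k}\alpha_l$. With probability tending to $1$ as $\alpha_0\to0$,
\[
\|\bar y_l-\Phi_{\sigma_l-\sigma_k}(\bar y_k)\|\le\delta\qquad\text{for all $k\le l$ with $\sigma_l-\sigma_k\le T$.}
\]
\end{theorem}

\begin{proof}
We may assume that $T\ge1$ and $\delta\le1/2$. Write $x=(y,x_n)$ and $\mathcal C_R=\{\|y\|\le R,\ |x_n|\le R\}$. For a unit vector $a$, let $\Pi_a=I-aa^\T$.

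\emph{Construction.} Choose smooth functions $\psi_j$ with $\partial_j\psi_j=-v_j$ for $j<n$, and let $\psi_n=0$. Consider the $3n-2$ pairs $(a,h)$ given by
\begin{align*}
a&=e_j,&h&=\frac1{n-1}\sum_l\psi_l-\psi_j+\frac\mu2\|x\|^2&&(j\le n),\\
a&=\frac{e_j\pm e_n}{\sqrt2},&h&=\frac{\mu(n-1)}4(x_j\pm3x_n)^2&&(j<n).
\end{align*}
Take $\mu\ge1$ so large that every $h$ is convex on $\mathcal C_5$. We compute $\sum\Pi_a\nabla h$. Since $\sum_j\Pi_{e_j}=(n-1)I$, the first family contributes $-(v(y),0)+\mu(n-1)x$. For each $j<n$, the two pairs of the second family contribute $\mu(n-1)(-x_je_j+3x_ne_n)$. Hence
\[
-\sum_{(a,h)}\Pi_a\nabla h(x)=\hat v(x):=(v(y),-\kappa x_n),\qquad\kappa=\mu(n-1)(3n-2).
\]

To each pair, assign two agents whose functions on $\mathcal C_5$ are $\frac12(a^\T x+\epsilon h)$ and $\frac12(-a^\T x+\epsilon h)$. For small $\epsilon>0$, these functions are convex and $1$-Lipschitz. Extend each of them to $\R^n$ as $x\mapsto\min_{x'\in\mathcal C_5}\{f_i(x')+\|x-x'\|\}$, which is convex, coercive and $1$-Lipschitz. Inside $\mathcal C_5$, their normalized gradients are $\pm a+\epsilon\Pi_a\nabla h+O(\epsilon^2)$. Therefore
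\begin{equation}\label{eq:field}
-\sum_i\frac{\nabla f_i}{\|\nabla f_i\|}=2\epsilon\hat v+O(\epsilon^2).
\end{equation}

\emph{Dynamics.} As $\alpha_0\to0$, an agent located in $\mathcal C_{9/2}$ accepts the first direction of negative slope, or fails if there is none, except with a probability that tends to zero uniformly. By orthogonal invariance, its mean step converges uniformly to $-c_0\nabla f_i/\|\nabla f_i\|$, where $c_0>0$ depends only on $n$ and $b_1,\dots,b_r$. Set $\omega=2\epsilon c_0/m$. By~\eqref{eq:field} and Lemma~\ref{lem:cons}, with probability tending to one we have
\[
z_{k+1}=z_k+\omega\alpha_k\big(\hat v(z_k)+O(\epsilon)+o(1)\big)+\alpha_kN_k
\]
whenever $z_k\in\mathcal C_4$. Here $o(1)$ refers to $\alpha_0\to0$ with $\epsilon$ fixed. The terms $N_k=\frac1m\sum_i(s_i^{(k)}-\E_ks_i^{(k)})$ are martingale differences with uniformly bounded moments of every order.

Split the iterations into consecutive windows of $\sigma$-length between $T$ and $T+1$. We argue as in~\cite[Section 4]{benaim}. By the Burkholder and H\"older inequalities, for $p\ge2$ the largest partial sum of $\alpha_kN_k$ in a window has $p$th moment $O(\sum\alpha_k^{1+p/2})$, the sum running over that window. For $p>2/\tau$, the total over all windows tends to zero with $\alpha_0$. These partial sums are thus small in all windows simultaneously, with probability tending to one.

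The field $\hat v$ is Lipschitz and does not depend on $\epsilon$. Take $\epsilon$ small, and then $\alpha_0$ small. By Gronwall's lemma, whenever $z_k\in\mathcal C_3$, the following iterates stay within $\delta$ of the flow of $\hat v$ from $z_k$ for a time $T+1$. That flow preserves $\mathcal C_R$ for $R\ge1$, and maps $\mathcal C_2$ into $\mathcal C_1$ after time $1$. By induction, every window starts in $\mathcal C_2$ and stays in $\mathcal C_3$. The approximation therefore holds from every $k$.
\end{proof}

For example, take $n=3$ and a planar field with an attracting periodic orbit, and start on that orbit. With probability close to one, the $14$ convex agents of Theorem~\ref{th:exact} reach consensus and then circle near the orbit forever. Now give each of them Gaussian noise of the same variance, however small, and take $\tau=1/2$. By Theorem~\ref{th:gibbs}, the same algorithm converges in law on the same functions. Under the limit law, the mean of $f-f^*$ is at most $n/\beta$, which is proportional to the standard deviation of the noise.

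\section{Conclusion}
\label{sec:conc}

An exact comparison shows whether a step helps an agent. A noisy comparison of nearby points also reflects by how much, through its probability, and averaging over the network adds these amounts. For Lipschitz functions and Gaussian polls, this turns \texttt{DDS-F} into an approximate Langevin sampler for a weighted sum of the local functions. With artificial noise and annealing, it minimizes the sum itself under a radial growth condition.

Several restrictions remain. The proofs use Gaussian directions and do not cover a fixed coordinate poll. They assume global Lipschitz continuity and noise laws that do not vary with the point. We do not know whether the condition $\tau>2/5$ is necessary, and we have not optimized the polynomial factors. Theorem~\ref{th:anneal} is asymptotic, and its schedule is too slow for practical use. Adaptive stepsizes, which would make the weights $\beta_i$ random, are also left open.

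\begin{thebibliography}{99}

\bibitem{bbcg}
D.~Bakry, F.~Barthe, P.~Cattiaux, and A.~Guillin.
A simple proof of the Poincar\'e inequality for a large class of probability measures.
{\em Electron. Commun. Probab.}, 13:60--66, 2008.

\bibitem{bgl}
D.~Bakry, I.~Gentil, and M.~Ledoux.
{\em Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{ball}
R.~C. Ball, T.~M.~A. Fink, and N.~E. Bowler.
Stochastic annealing. {\em Phys. Rev. Lett.}, 91:030201, 2003.

\bibitem{bellavia}
S.~Bellavia, M.~Fornasier, G.~Malaspina, and T.~Roith.
Consensus of consensus: Decentralized consensus-based optimization. arXiv:2611.27433, 2026.

\bibitem{benaim}
M.~Bena\"im.
Dynamics of stochastic approximation algorithms.
In {\em S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem{source}
E.~Bergou, Y.~Diouane, V.~Kungurtsev, and C.~W. Royer.
Direct-search methods for decentralized blackbox optimization. arXiv:2504.04269, 2025.

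\bibitem{bobkov}
S.~G. Bobkov.
Isoperimetric and analytic inequalities for log-concave probability measures.
{\em Ann. Probab.}, 27:1903--1921, 1999.

\bibitem{branke}
J.~Branke, S.~Meisel, and C.~Schmidt.
Simulated annealing in the presence of noise. {\em J. Heuristics}, 14:627--654, 2008.

\bibitem{chencomp}
Q.~Chen, K.~Scheinberg, and Z.~Xiong.
First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.

\bibitem{chenmedian}
X.~Chen, T.~Chen, H.~Sun, Z.~S. Wu, and M.~Hong.
Distributed training with heterogeneous data: Bridging median- and mean-based algorithms.
In {\em Advances in Neural Information Processing Systems}, 2020.

\bibitem{chung}
H.~Chung and J.~Duggan.
Directional equilibria. {\em J. Theor. Politics}, 30:272--305, 2018.

\bibitem{daprato}
G.~Da~Prato and J.~Zabczyk.
{\em Ergodicity for Infinite Dimensional Systems}. Cambridge University Press, 1996.

\bibitem{dareiotis}
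K.~Dareiotis and M.~Gerencs\'er.
On the regularisation of the noise for the Euler--Maruyama scheme with irregular drift.
{\em Electron. J. Probab.}, 25, 2020.

\bibitem{debreu}
G.~Debreu.
Excess demand functions. {\em J. Math. Econom.}, 1:15--21, 1974.

\bibitem{dzahini}
K.~J. Dzahini.
Expected complexity analysis of stochastic direct-search.
{\em Comput. Optim. Appl.}, 81:179--200, 2022.

\bibitem{gelfand}
S.~B. Gelfand and S.~K. Mitter.
Weak convergence of Markov chain sampling methods and annealing algorithms to diffusions.
{\em J. Optim. Theory Appl.}, 68:483--498, 1991.

\bibitem{gratton}
S.~Gratton, C.~W. Royer, L.~N. Vicente, and Z.~Zhang.
Direct search based on probabilistic descent. {\em SIAM J. Optim.}, 25:1515--1541, 2015.

\bibitem{gurbuzbalaban}
M.~G\"urb\"uzbalaban, X.~Gao, Y.~Hu, and L.~Zhu.
Decentralized stochastic gradient Langevin dynamics and Hamiltonian Monte Carlo.
{\em J. Mach. Learn. Res.}, 22, 2021.

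\bibitem{karatzas}
I.~Karatzas and S.~E. Shreve.
{\em Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.

\bibitem{kolda}
T.~G. Kolda, R.~M. Lewis, and V.~Torczon.
Optimization by direct search: New perspectives on some classical and modern methods.
{\em SIAM Rev.}, 45:385--482, 2003.

\bibitem{palmieri}
A.~Palmieri, F.~Rinaldi, and S.~Shashaani.
Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization.
arXiv:2607.29408, 2026.

\bibitem{rinaldi}
F.~Rinaldi, L.~N. Vicente, and D.~Zeffiro.
Stochastic trust-region and direct-search methods: A weak tail bound condition and reduced sample sizing.
{\em SIAM J. Optim.}, 34:2067--2092, 2024.

\bibitem{swenson}
B.~Swenson, S.~Kar, H.~V. Poor, and J.~M.~F. Moura.
Annealing for distributed global optimization.
In {\em IEEE Conference on Decision and Control}, 2019.

\bibitem{tang}
Y.~Tang, J.~Zhang, and N.~Li.
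Distributed zero-order algorithms for nonconvex multiagent optimization.
{\em IEEE Trans. Control Netw. Syst.}, 8:269--281, 2021.

\end{thebibliography}

\end{document}
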